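# How Wide Must Static Attention Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A GAT head ranks neighbors in the same order for every query, and a GATv2 head need not. This leaves open how large a deep, multi-head GAT must be to compute what one GATv2 head computes. We determine the required total attention width up to a constant factor, for every GATv2 scoring function.

We assign to each scoring function an integer, its *order*. For generic weights it is the smaller of the input dimension and the hidden width. Consider networks of any depth whose heads have $r$ nonlinear units in their scores (GAT has $r=1$). Nodes are anonymous, arithmetic is exact, heads may report their softmax denominators, and node-wise maps are *tame*, a class that includes MLPs of any fixed size. If the order is at most $r$, a width independent of the degree suffices. Otherwise, matching even the sign of the head at nodes of degree $\Delta$, on directed graphs with arbitrarily large features, takes width $\Theta(\Delta)$. This is also the cost of using no attention at all.

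We prove two companion bounds. On undirected graphs with $O(8^m)$ nodes, and even with node identifiers, a tame GAT needs width $2^{m-1}$ to approximate a head of order $m$ within a fixed error on arbitrarily large values. For a Manhattan-distance head with values $\pm1$, continuous softmax networks cannot substantially beat the trivial error, on graphs of unrestricted degree, unless their width is linear in the number of distinct neighbors.

## 1 Introduction

Graph attention lets a node decide how much to listen to each of its neighbors. Its best-known form is GAT (Veličković et al., 2018). Brody, Alon and Yahav (2022) observed that GAT's attention is *static*: within one head, all queries rank the keys identically. They moved the nonlinearity inside the scoring function and obtained GATv2, whose attention is *dynamic*.

Their theorems concern the ranking produced by one head, whereas a model is a network. It can subtract one head from another, process the result with an MLP, and use it to steer the heads of the next layer. A limitation of one head need not survive these operations. So the question behind the comparison is quantitative: *how much static attention does it take to replace one dynamic head?* Brody et al. suggested from their experiments that the benefit of dynamic attention grows with the node degree, and left this for future work.

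We show that, in the worst case, the cost is linear in the degree. With width $O(\Delta)$, a node can recover all $\Delta$ of its neighbors by plain summation and then do anything with them. For a generic GATv2 head with input dimension and hidden width at least two, *GAT cannot improve on this by more than a constant factor, at any depth*. The same holds inside GATv2, between every two consecutive hidden widths.

Our main contribution is a dichotomy for all GATv2 scoring functions (Theorem 1). It says that the cost is either $O(1)$ or $\Theta(\Delta)$, and that one integer decides which (Definition 3.1). The lower bound is for anonymous nodes in directed graphs and tame node-wise maps, and it needs features of large magnitude. Two further results relax these conditions in different ways. Theorem 2 gives an exponential separation on undirected graphs of polynomial size with node identifiers, again for large values. Theorem 3 allows arbitrary continuous maps and uses only the values $\pm1$, at the price of repeated neighbors.

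## 2 Preliminaries

Graphs are directed, and an undirected edge is a pair of opposite edges. Every node has a self-loop. We write $\mathcal N_i$ for the in-neighbors of $i$, including $i$, and call $|\mathcal N_i|$ its degree. The features of node $i$ are a *position* $x_i\in\mathbb R^d$ and a *value* $v_i\in\mathbb R$.

### 2.1 Graph Attention Heads

A GATv2 head of hidden width $d'$ computes

$$e(x,y)=a^\top\mathrm{LeakyReLU}(W_1x+W_2y+b),\qquad 
\mathrm{Att}_i=\frac{\sum_{j\in\mathcal N_i}\exp(e(x_i,x_j))\,v_j}{\sum_{j\in\mathcal N_i}\exp(e(x_i,x_j))},$$

with $a,b\in\mathbb R^{d'}$. In the original parametrization, the value is carried by one more row of the weight matrix, whose entry in $a$ is zero. GAT instead uses the score $\mathrm{LeakyReLU}(a_1^\top Wx+a_2^\top Wy)$. It has a single nonlinear unit, however large $W$ is.

### 2.2 Graph Attention Networks

We use a model that covers both kinds of head. A network with *$T$ channels of $r$ units* computes, for $t=1,\dots,T$,

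$$s_i^t=\sum_{j\in\mathcal N_i}\exp\Big(\sum_{l=1}^r a_{tl}\,\big|b_{tl}(h_j)-\theta_{tl}(h_i)\big|\Big)\,g_t(h_j),
\qquad h_i=(x_i,v_i,s_i^1,\dots,s_i^{t-1}).\tag{1}$$

It then outputs a function of $(x_i,v_i,s_i^1,\dots,s_i^T)$. The real-valued *node-wise maps* $b_{tl},\theta_{tl},g_t$ and the output map are the same at all nodes, unless stated otherwise.

LeakyReLU is a linear function plus a multiple of the absolute value. The linear part of a score splits into a query term, which cancels in the softmax, and a key term, which can be moved into $g_t$. So a head with $r$ nonlinear units and $D$-dimensional messages is $D+1$ channels followed by a division. A GAT with $L$ layers of $H$ such heads therefore has

$$r=1,\qquad T=LH(D+1),$$

whatever MLPs, normalization layers or residual connections are applied at the nodes. GATv2 has $r=d'$. Sum and mean aggregation have $r=0$. We call $T$ the *total width*.

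A *continuous softmax network* uses its channels only through such heads. Its node-wise maps are continuous functions of the features and of earlier head outputs.

An *architecture* is a family of networks indexed by a real weight vector. It is *tame* if its coefficients and node-wise maps are definable, jointly in the weights and the state, in an o-minimal expansion of the real exponential field. By Wilkie (1996), this includes every fixed finite program built from arithmetic, comparisons, $\exp$ and $\log$. In particular it includes MLPs of any fixed size with ReLU, ELU, sigmoid or tanh activations.

## 3 The Cost of Simulating a Graph Attention Head

We first define the invariant that governs the cost (Section 3.1). We then state the dichotomy (Section 3.2) and prove its upper bounds (Section 3.3).

### 3.1 The Order of a Head

After merging proportional units and dropping trivial ones, every GATv2 score has the form

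$$e(x,y)=e_1(x)+e_2(y)+\sum_l a_l|z_l|,\qquad z_l=\langle p_l,x\rangle+\langle q_l,y\rangle+c_l.\tag{2}$$

Here $e_1,e_2$ are affine, every $a_l$ is nonzero, and the affine functions $z_l$ are nonconstant and pairwise non-proportional.

**Definition 3.1 (Order).** The *order* $\mathrm{ord}(e)$ is the largest size of a set $I$ of units such that $(p_l)_{l\in I}$ is linearly independent and $(q_l)_{l\in I}$ is linearly independent.

A GAT score has order at most one. A generic GATv2 score has order $\min(d,d')$, also under the weight tying $W_1=W_2$ that Brody et al. used in their experiments.

**Definition 3.2 (Simulation).** An architecture *simulates a head up to degree $\Delta$* if for every $R$ it has weights with the following property. On every graph with features in $[-R,R]^{d+1}$, at every node $i$ of degree at most $\Delta$ with $|\mathrm{Att}_i|\ge1$, the output has the same sign as $\mathrm{Att}_i$.

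Only one bit per node is required, only when there is a margin, and the weights may depend on the range of the features.

### 3.2 The Limited Expressivity of Deep GAT

**Theorem 1.** *Fix a GATv2 head with score $e$, and fix $r\ge0$. Let $T_r(\Delta)$ be the least total width of a tame architecture with $r$-unit channels that simulates the head up to degree $\Delta$.*

*(a) If $\mathrm{ord}(e)\le r$, then $T_r(\Delta)$ is bounded independently of $\Delta$.*

*(b) If $\mathrm{ord}(e)>r$, then*

$$\frac{2^{-r-1}\Delta-1}{2^r+3r}\;\le\;T_r(\Delta)\;\le\;2(d+1)\Delta+1 .$$

*Both upper bounds are attained by computing $\mathrm{Att}$ exactly, and the one in (b) uses only sum aggregation. The lower bound already holds on directed stars with at most $\Delta$ nodes.*

In particular, a GAT that simulates any head of order at least two satisfies

$$LH(D+1)\ge(\Delta-4)/20 .$$

For $d>r$, a GATv2 network of hidden width $r$ needs total width $\Omega_r(\Delta)$ to simulate one generic head of hidden width $r+1$.

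The lower bound is proved in Appendices A–C. The idea is that a channel lets the query cut the keys along $r$ fixed orderings and read a sum from each cell. Tameness turns a correct decision rule into an approximate linear relation between the attention weights and the derivatives of these sums. This step removes the depth and the MLPs. On a suitable grid of keys, Ramsey theory makes each ordering follow one coordinate, so a channel sees only $r$ of the $r+1$ directions in which the head bends. The colorful Helly theorem then extends the relation from $O(T)$ keys to a whole subgrid, where it contradicts a rank computation. This extension is what makes the bound linear.

**Undirected graphs.** For tame continuous softmax networks, the lower bound also holds on undirected trees if we ask for error at most $1/2$ in place of the correct sign (Lemma 4). There $\Delta$ bounds the degree of the node being evaluated, and its neighbors may have much larger degree.

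### 3.3 Building a Simulation

*Proof of Theorem 1(a).* Put $\psi_l=\exp(a_l|z_l|)$. Call a function *separable* if it is a finite sum of products $f(x)g(y)$ of definable functions. Then $\exp e$ is a separable function times $\prod_l\psi_l$.

Suppose that $\sum_{l\in C}\gamma_lq_l=0$ for a nonempty set $C$, with all $\gamma_l\ne0$. Then $\sum_{l\in C}\gamma_lz_l$ depends only on $x$. Let $\varsigma(x)$ be $1$ where this sum is nonnegative and $-1$ elsewhere. At every $(x,y)$, some $l\in C$ has $\varsigma(x)\gamma_lz_l\ge0$. Hence

$$\prod_{l\in C}\Big(\psi_l-\exp\big(a_l\,\varsigma(x)\,\mathrm{sgn}(\gamma_l)\,z_l\big)\Big)=0 .$$

The subtracted terms are separable. Expanding, we write $\prod_{l\in C}\psi_l$ as a combination of shorter products with separable coefficients. The same works for a dependence among the $p_l$. Repeating until no dependence remains gives a finite expansion

$$\exp e(x,y)=\sum_t f_t(x)\,g_t(y)\prod_{l\in I_t}\psi_l,\qquad |I_t|\le\mathrm{ord}(e).$$

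Use two channels for each $t$, with messages $g_t(x_j)v_j$ and $g_t(x_j)$. From them, node $i$ computes the numerator and the denominator of $\mathrm{Att}_i$. ∎

This construction uses unnormalized sums and possibly discontinuous maps. The lower bound allows both.

*Proof of the upper bound in Theorem 1(b).* Amir et al. (2023) show that sums of $2np+1$ generic sigmoid neurons determine every multiset of at most $n$ points in $\mathbb R^p$. Take $n=\Delta$ and $p=d+1$. The map from a node's own features and these sums to $\mathrm{Att}_i$ is well defined and definable, and we use it as the output map. ∎

## 4 Stronger Networks and Simpler Inputs

### 4.1 Complete Bipartite Graphs

Brody et al. tested attention on a complete bipartite graph of queries and keys. We take this graph to be undirected, so that the keys can learn about the queries and adapt their messages. We also give the nodes identifiers.

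**Theorem 2.** *Let a head have order at least $m$, and let $2\le n\le2^m$. Consider the undirected complete bipartite graph with $n$ keys and $Q=n^2(n+1)^r$ queries, where the queries have value $0$. There are positions for its nodes with the following property.*

*Take any tame architecture with $T<n/2^r$ channels of $r$ units, whose node-wise maps may depend on the identity of the node. Then there is $R$ such that, for all weights, the error at some query exceeds $1$ for some key values in $[0,R]$.*

For GAT and $n=2^m$, the graph has $O(8^m)$ nodes, and total width $2^{m-1}$ is necessary. The head $\sum_{l\le m}\mathrm{LeakyReLU}(y_l-x_l)$, which has $O(m)$ nonzero parameters, is an example. The bound is tight up to a factor of two, since each key can send its value in a channel of its own. It is also linear in the *average* degree, which is less than $2n+1$. The proof is in Appendix D.

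### 4.2 Bounded Values and Arbitrary Continuous Maps

The score $-\|x-y\|_1$ on $\mathbb R^m$ is a GATv2 score of hidden width $2m$ and order $m$. It performs a soft lookup of the nearest key. With values $\pm1$, the constant output $0$ has error at most $1$.

**Theorem 3.** *Let $e(x,y)=-\|x-y\|_1$ on $\mathbb R^{r+1}$, let $T\ge1$, and let $0<\delta<1$. There is a finite set of feature vectors, with values $\pm1$, with the following property. Every continuous softmax network with $T$ channels of $r$ units has error greater than $1-\delta$ at some node of an undirected tree with these features. The neighbors of that node carry only $O_r(T/\delta)$ distinct feature vectors, although their number may be much larger.*

No tameness is assumed here. The linear dependence on $T$ is optimal. The proof is in Appendix E.

### 4.3 Discussion

**Is dynamic ranking what makes a head expensive?** Not by itself. The score $-|x-y|$ on the line ranks keys differently for different queries. It has order one, so one-unit channels simulate it at constant cost. Its planar version costs $\Theta(\Delta)$.

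**What do the hard instances look like?** They have a large dynamic range: large values and finely spaced positions in Theorems 1 and 2, and large multiplicities in Theorem 3. These are worst-case statements about representation. We prove nothing about training or about low-precision inputs. The upper bounds use general definable maps, and we do not claim them for ReLU MLPs of fixed size.

**What about the maximum degree?** On undirected graphs of maximum degree $\Delta$, Theorem 2 gives $\Omega(\min\{2^m,\Delta^{1/3}\})$ for GAT. Whether the linear bound holds there is open.

## 5 Related Work

**Static and dynamic attention.** The closest work is Brody et al. (2022), whose separation concerns the rankings of individual heads. Fountoulakis et al. (2023) and Laha et al. (2026) analyze graph attention in random graph models. Grohe and Rosenbluth (2024) show that messages depending on both endpoints can be uniformly more expressive than messages depending only on the source. GAT's scores already depend on both endpoints, so that result does not separate it from GATv2. To our knowledge, neither the classification nor the linear rate in Theorem 1 was known.

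**Lower bounds for aggregation and attention.** Wagstaff et al. (2019) and Corso et al. (2020) prove linear width bounds for representing arbitrary functions of a multiset. We bound the cost of one fixed head, against adaptive, query-dependent aggregation. For attention, Sanford et al. (2023) use communication arguments at bounded precision, and Amsel et al. (2025) and Opazo (2026) prove lower bounds for a single layer. Alman and Yu (2024) obtain conditional running-time bounds. Hambardzumyan et al. (2026) connect related matrix decompositions to open problems on ReLU circuits.

**Techniques.** The reduction of one-dimensional ReLU attention to prefix sums appears in Vialard and Boufadène (2025). The identity in Section 3.3 is an exponential analogue of the relations of Varchenko and Gelfand (1987). Derivative arguments for real-valued communication go back to Abelson (1980), and Ramsey arguments for decision trees appear in Moran et al. (1985). Appendix D is a dimension count in the spirit of Shoup and Smolensky (1997). The perturbation in Appendix E is standard in information-based complexity (Traub et al., 1988).

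## 6 Conclusion

For tame networks on anonymous nodes with unbounded real features, the cost of simulating a GATv2 head has two regimes. If the available heads have at least as many nonlinear units as the order of the target, the cost is independent of the degree. If they have fewer, it is linear in the degree, and attention saves only a constant factor over summation. For generic heads with $d,d'\ge2$, GAT is in the second regime at every depth.

## Appendix A: A Normal Form for Heads

A *grid of side $N$* is a product $\Gamma=\Gamma_1\times\dots\times\Gamma_m$ of $N$-element subsets of $\mathbb R$. Two grids $X,Z$ of side $s$ are *interlaced* if in each coordinate $k$ their elements satisfy $\xi_{k,1}<\eta_{k,1}<\xi_{k,2}<\dots<\eta_{k,s}$, where the $\xi_{k,i}$ belong to $X_k$ and the $\eta_{k,i}$ to $Z_k$.

**Lemma 1.** *Let $\mathrm{ord}(e)\ge m\ge1$. There are affine maps $x(\cdot),y(\cdot):\mathbb R^m\to\mathbb R^d$, a neighborhood $U$ of $0$, a constant $\Lambda>1$, and linear forms $u_1,\dots,u_m$ with the following properties. The form $u_k(z)$ involves only $z_k,\dots,z_m$ and has a nonzero coefficient on $z_k$. Moreover, for some functions $\tilde e_1,\tilde e_2$,*

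$$e(x(\xi),y(\eta))=\tilde e_1(\xi)+\tilde e_2(\eta)+\sum_{k=1}^m\mathrm{sgn}(z_k)\,u_k(z),\qquad z=\eta-\xi,\tag{3}$$

*whenever $\xi,\eta\in U$, $z_m\ne0$, and $|z_k|>\Lambda|z_{k+1}|$ for all $k<m$.*

*Proof.* Take a set $I$ of $m$ units as in Definition 3.1, and consider the affine subspace on which they all vanish. A unit that vanishes identically on it is a linear combination of the units in $I$. Choose a point $(x^*,y^*)$ of the subspace at which no other unit vanishes. Near this point, the other units contribute affine terms to (2).

By the two independence conditions, there are affine maps with $x(0)=x^*$ and $y(0)=y^*$ under which the units in $I$ become the coordinates of $\eta-\xi$. Up to terms in $\xi$ alone or $\eta$ alone, the score near $0$ is then $\Phi(\eta-\xi)$, where

$$\Phi(z)=\sum_l a_l|\langle w_l,z\rangle| .$$

The $w_l$ are nonzero, pairwise non-proportional, and span $\mathbb R^m$. We find a basis in which $\Phi$ has the required form, by induction on $m$.

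The function $\Phi$ is not identically zero, since it is not differentiable at a generic point of any hyperplane $w_l^\perp$. It is linear on each chamber of these hyperplanes, and each chamber is a pointed cone. So $\Phi(\rho)\ne0$ for some $\rho$ on an extreme ray of a chamber. The $w_l$ orthogonal to $\rho$ span $\rho^\perp$. They define a function of the same kind on $\mathbb R^m/\mathbb R\rho$, and induction gives a basis of the quotient and forms $u_2,\dots,u_m$.

Lift that basis, and add $\rho$ as the first basis vector. Choose the signs of the remaining $w_l$ so that $\langle w_l,\rho\rangle>0$, and let $u_1$ be the sum of $a_l\langle w_l,\cdot\rangle$ over them. When $|z_1|$ dominates the other coordinates, these units contribute $\mathrm{sgn}(z_1)u_1(z)$. Finally, $u_1(\rho)=\Phi(\rho)\ne0$. ∎

**Lemma 2.** *In the setting of Lemma 1, for all $s$ and $N$ there is a grid $\Gamma\subset U$ of side $N$ such that the matrix $\big(\exp e(x(\xi),y(\eta))\big)_{\xi\in X,\eta\in Z}$ is nonsingular for all interlaced subgrids $X,Z$ of side $s$.*

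*Proof.* Consider grids in $U$ in which every gap of $\Gamma_k$ exceeds $\Lambda\,\mathrm{diam}\,\Gamma_{k+1}$. They contain a nonempty open set of grids, and (3) applies to their interlaced subgrids. Up to positive row and column factors, the matrix is

$$K_{ij}=\exp\sum_k\epsilon(i_k,j_k)\,u_k(\eta_j-\xi_i),\qquad i,j\in[s]^m,$$

where $\epsilon(i_k,j_k)$ is $1$ if $j_k\ge i_k$ and $-1$ otherwise. Regard $\det K$ as an analytic function of $2sm$ unrestricted real variables $\xi_{k,i},\eta_{k,i}$. It suffices to show that it is not identically zero, since a generic grid then avoids the finitely many zero sets.

By induction on $m$, fix coordinates $2,\dots,m$ so that the analogous matrix $K'$ for those coordinates is nonsingular. For $m=1$, take $K'=(1)$. Multiply row $i$ of $K$ by $\exp u_1(\xi_i)$ and column $j$ by $\exp(-u_1(\eta_j))$. The blocks with $j_1\ge i_1$ become $K'$. In the other blocks, the entries of $K'$ are multiplied by $\exp(-2u_1(\eta_j-\xi_i))$. Send all the variables $\eta_{1,\cdot}$ to infinity in the direction that makes these factors vanish. The limit is block triangular, with determinant $(\det K')^s\ne0$. ∎

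## Appendix B: From a Few Keys to a Grid

We use three classical results.

- **Lexicographic Ramsey theorem** (Fishburn and Graham, 1993; see also Bucić et al., 2019). Every linear order on a sufficiently large $m$-dimensional grid is lexicographic on a subgrid of prescribed side, after permuting and reversing coordinates.
- **Product Ramsey theorem** (Graham et al., 1990). If the subgrids of a fixed side in a sufficiently large grid are colored with a fixed number of colors, then some subgrid of prescribed side contains subgrids of only one color.
- **Colorful Helly theorem** (Lovász; see Bárány, 1982). Take $A+1$ finite families of convex sets in $\mathbb R^A$. If every choice of one set from each family has a common point, then one of the families has a common point.

Let $m=r+1$. A *system of $T$ probes* on a grid $\Gamma\subset\mathbb R^m$ consists of real functions $b_{tl}$ and $g_{t\sigma}$ on $\Gamma$, for $t\in[T]$, $l\in[r]$ and $\sigma\in\{\pm\}^r$. Thresholds $\theta\in\mathbb R^{rT}$ give each point $y$ *patterns* $p_t(y)\in\{\pm\}^r$, whose $l$th entry is $+$ exactly when $b_{tl}(y)\ge\theta_{tl}$. Put $A=2^rT$. A *response* is a function

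$$f(y)=\sum_t\lambda_{t,p_t(y)}\,g_{t,p_t(y)}(y),$$

for some thresholds $\theta$ and some $\lambda\in\mathbb R^A$.

A *$q$-frame* is a subgrid of side $2q+1$, with elements $y_{k,-q}<\dots<y_{k,q}$ in coordinate $k$. Its *center* is $x=(y_{k,0})_k$. For $j\in[q]$, its $j$th *cube* has the vertices $y^{j,\omega}=(y_{k,\omega_kj})_k$, where $\omega\in\{\pm\}^m$.

A *tolerance* $J$ assigns an interval $J(x,y)$ to each pair of grid points that differ in every coordinate. A function $f$ *fits* a cube under $J$ if $f(y)\in J(x,y)$ at all vertices $y$ of the cube.

**Lemma 3.** *Given $r,T,q,n_0$, there is $N$ with the following property. Take a system of $T$ probes and tolerances $J_1,\dots,J_{n_0}$ on a grid of side $N$. Suppose that for every $q$-frame some response fits at least $A+rT+1$ of its cubes, each under one of the tolerances.*

*Put $s=A+1$. Then there are an index $c$ and a subgrid $\Gamma'$ of side $2s$ such that, for all partitions $\Gamma'_k=X_k\sqcup Z_k$ into halves, some singular matrix $F$ on $X\times Z$ has $F(x,z)\in J_c(x,z)$ for all $x,z$. Here $X=\prod_k X_k$ and $Z=\prod_k Z_k$.*

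*Proof.* We pass to subgrids finitely many times. We take $N$ large enough that the last one has side at least $\max\{2qs+1,4s\}$.

*Step 1: each ordering follows one coordinate.* Order the grid by $b_{tl}$, breaking ties arbitrarily. Passing to a subgrid, we may assume that all $rT$ orders are lexicographic. Let $k(t,l)$ be the leading coordinate of the order for $b_{tl}$. The set $\{b_{tl}\ge\theta_{tl}\}$ is an upper set of this order. Membership in it is therefore determined by coordinate $k(t,l)$, except at one value of that coordinate. This value occurs in at most one cube of a frame.

For each frame, take the given response and discard the at most $rT$ affected cubes. We can keep $A+1$ fitted cubes. On each of them, $p_t(y^{j,\omega})$ depends on $\omega$ only through the coordinates $k(t,1),\dots,k(t,r)$.

*Step 2: all frames behave alike.* Color each $q$-frame by the following data: the set $\mathcal J$ of indices of the kept cubes, their tolerance indices $c_j$, and the maps $\pi_j(t,\omega)=p_t(y^{j,\omega})$. Pass to a subgrid on which this color is constant. For $j\in\mathcal J$, define

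$$f^j_{x,\lambda}(y)=\sum_{t,\sigma}\lambda_{t\sigma}\,g_{t\sigma}(y)\,\mathbf 1\big[\pi_j(t,\mathrm{sgn}(y-x))=\sigma\big].\tag{4}$$

Call an $s$-frame with center $x$ *$j$-solvable* if some $\lambda$ satisfies $f^j_{x,\lambda}(y)\in J_{c_j}(x,y)$ at all $(2s)^m$ points $y$ of the frame that differ from $x$ in every coordinate. Pass to a further subgrid on which all $s$-frames are $j$-solvable for the same set of indices $j$.

*Step 3: this set is nonempty.* In each coordinate, choose a point $x_k$ and blocks of size $s$ with

$$B_{k,-q}<\dots<B_{k,-1}<x_k<B_{k,1}<\dots<B_{k,q}.$$

Fix $j\in\mathcal J$. Each choice of $y_{k,\pm j}\in B_{k,\pm j}$ for all $k$ determines a cube. The $\lambda\in\mathbb R^A$ for which $f^j_{x,\lambda}$ fits this cube under $J_{c_j}$ form a convex set. Let $\mathcal F_j$ be the family of these sets.

A choice of one cube for each $j\in\mathcal J$ extends to a $q$-frame. By Step 2, the coefficient vector of that frame's response lies in all $A+1$ chosen sets. By the colorful Helly theorem, some family $\mathcal F_j$ has a common point. Every point of $\prod_k(B_{k,-j}\cup B_{k,j})$ is a vertex of one of its cubes. So one $s$-frame is $j$-solvable, and hence all are.

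*Step 4: the rank is small.* Let $\Gamma'$ consist of $2s$ elements in each coordinate, with at least $s$ further elements on either side. Take a partition as in the statement. For each $x\in X$, these outer elements let us extend $Z$ to an $s$-frame with center $x$. So there is $\lambda(x)$ such that

$$F(x,z):=f^j_{x,\lambda(x)}(z)\in J_{c_j}(x,z)\qquad\text{for all }z\in Z.$$

By Step 1, each indicator in (4) depends on at most $r$ coordinates of $x$. All rows of $F$ thus lie in the span of at most $As^r$ functions of $z$. Since $As^r<s^m$, the matrix is singular. ∎

## Appendix C: Proof of the Lower Bound in Theorem 1

We use standard facts about o-minimal structures (van den Dries, 1998).

- **(O1)** A definable function on an open set is $C^1$ near almost every point. If it takes finitely many values, it is constant near almost every point.
- **(O2)** For a definable family of functions of one variable, there is $B$ such that each member is monotone on each of at most $B$ intervals covering its domain. Consequently, if $E$ ranges over a definable family and $|E|\le C$ on $(0,M)^n$, then each $|\partial_jE|$ has mean at most $2BC/M$. The constant $B$ depends only on the family.
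- **(O3)** Definable choice holds. Definable maps and closure do not increase dimension. The dimension of a definable family is at most that of its base plus the largest dimension of a fiber.

We also rewrite (1). Define

$$g_{t\sigma}(h)=g_t(h)\exp\Big(\sum_l a_{tl}\sigma_lb_{tl}(h)\Big).$$

The thresholds $\theta_{tl}=\theta_{tl}(h_i)$ give each neighbor $j$ of $i$ a pattern $p_t(j)$, as in Appendix B. Then

$$s_i^t=(\text{self-loop term})+\sum_\sigma\exp\Big(-\sum_la_{tl}\sigma_l\theta_{tl}\Big)\tau_{t\sigma},
\qquad\tau_{t\sigma}=\sum_{j\in\mathcal N_i\setminus\{i\}:\ p_t(j)=\sigma}g_{t\sigma}(h_j).\tag{5}$$

By induction on $t$, the output at $i$ is determined by the features of $i$ and the $A=2^rT$ sums $\tau_{t\sigma}$.

Let $\mathrm{ord}(e)\ge m=r+1$, and put $q=A+3rT+1$. We show that no tame architecture with $T\ge1$ channels simulates the head up to degree $2^mq+1$. (With $T=0$, simulation already fails at degree two.) It follows that simulation up to degree $\Delta$ requires $\Delta\le2^{r+1}((2^r+3r)T+1)$, which is the stated bound. Suppose that such an architecture exists.

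**The instances.** Take $N$ from Lemma 3 with one tolerance, and take $\Gamma$ from Lemma 2 with $s=A+1$. Put

$$\kappa(\xi,\eta)=\exp\big(e(x(\xi),y(\eta))-e(x(\xi),x(\xi))\big).$$

The matrix $\kappa$ is nonsingular on every pair of interlaced subgrids of side $s$. Choose $\varepsilon>0$ such that this remains true after changing each entry by at most $\varepsilon$.

For a $q$-frame with center $\xi$, let $S$ be the set of the $2^mq$ vertices of its cubes. Form a directed star whose query has features $(x(\xi),v_0)$. For each $\eta\in S$, a key with features $(y(\eta),v_\eta)$ points to the query. At the query,

$$\mathrm{Att}=\frac{v_0+\sum_{\eta\in S}\kappa(\xi,\eta)v_\eta}{1+\sum_{\eta\in S}\kappa(\xi,\eta)} .$$

Let $C$ bound the denominator over all frames. A key receives only its own self-loop, so its states depend only on $(\eta,v_\eta)$.

**The decision boundary has nearly the right gradient.** Let $M$ be large. Take $R\ge C(M+1)$ large enough to bound all positions, and take the weights promised for $R$. For $v\in(0,M)^S$, define

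$$\varphi(v)=\sup\{v_0\in[-R,R]:\text{the output at the query is negative}\}.$$

Correctness of the sign gives $|\varphi(v)+\sum_\eta\kappa(\xi,\eta)v_\eta|\le C$. These error functions belong to one definable family, whose parameters include the weights, $R$, $M$ and the positions. So the constant $B$ in (O2) does not depend on $M$.

Choose one value $v_\eta\in(0,M)$ for every $\eta\in\Gamma$, independently and uniformly. There are finitely many frames. By (O2), Markov's inequality and a union bound, for large $M$ the following holds with positive probability:

$$|\partial_\eta\varphi(v)+\kappa(\xi,\eta)|\le\varepsilon\qquad\text{for every frame and every }\eta\in S.\tag{6}$$

**The gradient is a response.** Fix a frame. Let $P$ be any assignment of patterns $p_t(\eta)$ to its keys. Let $\tau_P(v)$ be the list of the following numbers:

- the $A$ sums in (5), formed according to $P$;
- for each $(t,l)$, the least value of $b_{tl}$ among keys marked $+$ and the greatest among keys marked $-$, when such keys exist.

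Let $I_P(v)$ be the set of $v_0\in[-R,R]$ for which the run has patterns $P$ and a negative output. This set depends on $v$ only through $\tau_P(v)$. Indeed, given $v_0$, we can process the channels in order. We compute the thresholds, use the listed extreme values to test whether they produce the patterns in $P$, and, if they do, evaluate the channel by (5).

Now $\varphi(v)$ is the maximum of $\sup I_P(v)$ over the $P$ with $I_P(v)\neq\emptyset$. Select the first maximizing $P$ in a fixed enumeration. By (O1), almost every $v$ has a neighborhood on which:

- the selected $P$ is constant;
- each listed extreme value is attained by a fixed key;
- $\varphi$ and the functions $b_{tl},g_{t\sigma}$ of the key values are $C^1$;
- $\tau_P$ has constant rank.

On this neighborhood $\varphi$ is constant on the fibers of $\tau_P$. By the constant rank theorem, $\nabla\varphi$ lies in the row space of the Jacobian of $\tau_P$.

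The row belonging to $\tau_{t\sigma}$ has entries $\mathbf 1[p_t(\eta)=\sigma]\,\partial_vg_{t\sigma}(\eta,v_\eta)$. Each of the at most $2rT$ other rows is supported on one key. Also, $P$ arises from actual thresholds, because $I_P(v)$ is nonempty. Hence, outside at most $2rT$ keys, $-\nabla\varphi$ equals a response of the probe system

$$\eta\mapsto b_{tl}(\eta,v_\eta),\qquad \eta\mapsto\partial_vg_{t\sigma}(\eta,v_\eta).$$

**The contradiction.** Fix values $(v_\eta)_{\eta\in\Gamma}$ for which (6) and the last conclusion hold for all frames. The probe system is then the same for all frames. In each frame, some response fits at least $q-2rT=A+rT+1$ cubes under the tolerance $[\kappa-\varepsilon,\kappa+\varepsilon]$. Apply Lemma 3, and choose the partition so that $X$ and $Z$ are interlaced. We obtain a singular matrix within $\varepsilon$ of $\kappa$, contrary to the choice of $\varepsilon$. ∎

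## Appendix D: Proof of Theorem 2

**The positions.** Use Lemma 1. Choose small scales $\rho_k>0$ with $\rho_k>3\Lambda\rho_{k+1}$. Place the keys at $y((\omega_k\rho_k)_k)$ for $n$ distinct sign vectors $\omega\in\{\pm\}^m$. The queries will be placed at points $x(\xi)$ with $\xi$ in $\Omega=\prod_k(-\rho_k/2,\rho_k/2)$.

By (3), the attention weights of such a query on the keys form a vector $\alpha(\xi)\in\mathbb R^n$ with entries

$$\alpha_\omega(\xi)=c(\xi)\,c_\omega\exp\Big(-\sum_k\omega_ku_k(\xi)\Big),\qquad c(\xi),\,c_\omega>0 .$$

The $u_k$ are linearly independent, so these exponentials are distinct and hence linearly independent. For each $\nu\neq0$, the set $\{\xi\in\Omega:\langle\nu,\alpha(\xi)\rangle=0\}$ is therefore definable with empty interior. Its dimension is at most $m-1$.

Put $M=(n-1)(n+1)^r$. A *dictionary* is a list of $M$ vectors in $\mathbb R^n$. Fix index sets $I_1,\dots,I_Q\subseteq[M]$, each of size less than $n$. As a definable function of the dictionary, choose unit vectors $\nu_1,\dots,\nu_Q$ with $\nu_i$ orthogonal to the vectors indexed by $I_i$. Let $\mathcal V$ be the closure of the set of all resulting tuples, over all dictionaries and all of the finitely many choices of index sets. It is compact, and $\dim\mathcal V\le Mn$ by (O3).

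Consider the tuples $(\xi_1,\dots,\xi_Q)\in\Omega^Q$ for which some $\nu\in\mathcal V$ has $\langle\nu_i,\alpha(\xi_i)\rangle=0$ for all $i$. They form a set of dimension at most $Mn+Q(m-1)$. This is less than $Qm$, because $Mn<Q$. Place the queries at a tuple outside this set. By compactness, there is $\varepsilon>0$ with

$$\max_i|\langle\nu_i,\alpha(\xi_i)\rangle|>\varepsilon\qquad\text{for all }\nu\in\mathcal V.\tag{7}$$

**The network.** Let $A=2^rT<n$, and let $F_i(v)$ be the output at query $i$ when the keys have values $v$. Suppose that $|F_i(v)-\langle\alpha(\xi_i),v\rangle|\le1$ on $[0,R]^n$ for all $i$. If $R$ is large enough, depending on the architecture but not on its weights, (O2) gives a set of $v$ of positive measure on which

$$\|\nabla F_i(v)-\alpha(\xi_i)\|_2\le\varepsilon\qquad\text{for all }i.$$

By (O1), we can choose such a $v$ near which all patterns are constant, the outputs and all $g_{t\sigma}(h_j)$ are $C^1$, and each query's list of sums in (5) has constant rank. The state $h_j$ of a key may now depend on all of $v$.

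The output $F_i$ is a function of the $A$ sums of query $i$. So $\nabla F_i$ is a linear combination of their gradients. Each gradient has the form $\sum_{j\in V}\nabla g_{t\sigma}(h_j(v))$, where $V$ is a cell cut out of the keys by $r$ thresholds. For each $(t,\sigma)$ there are at most $(n+1)^r$ such cells. Thus all these gradients fit in one dictionary, and each $\nabla F_i$ is a combination of fewer than $n$ of its vectors.

The corresponding $\nu\in\mathcal V$ has $\langle\nu_i,\nabla F_i\rangle=0$ for all $i$. Hence $|\langle\nu_i,\alpha(\xi_i)\rangle|\le\varepsilon$ for all $i$, contradicting (7). ∎

## Appendix E: Undirected Trees and Proof of Theorem 3

**Lemma 4.** *Make a directed star undirected, and attach to each key $M$ leaves with the same features as that key. The value of $\mathrm{Att}$ at the query does not change. As $M\to\infty$, the output of a continuous softmax network at the query tends to its output on the directed star.*

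*Proof.* We use induction on the heads. The claim is that the states of a key and of its leaves tend to the state of that key in the directed star, and that the query's state tends to its state there. Given this for the earlier heads, all scores and messages in the next head converge. The weight that a key puts on the query is then $O(1/M)$. Every other message received by the key or by its leaves tends to the key's own message in the directed star. The claim follows by continuity. ∎

It therefore suffices to prove Theorem 3 on directed stars. Put

$$m=r+1,\quad K(x,y)=e^{-\|x-y\|_1},\quad C=2^m+1,\quad q=\big\lceil2\big(2(2^r+r)T+1\big)/\delta\big\rceil .$$

Take $N$ and $s$ from Lemma 3 for $2T$ probes and $2^m$ tolerances. Let $\Gamma=\{\beta,2\beta,\dots,N\beta\}^m$, where $\beta$ is chosen at the end. The feature set is $\Gamma\times\{\pm1\}$.

For a frame with center $x$ and cube vertices $S$, consider stars whose query has features $(x,1)$ and whose keys have features in $S\times\{\pm1\}$, with any multiplicities. They carry at most $2^{m+1}q+1=O_r(T/\delta)$ distinct feature vectors. Suppose that a network has error at most $1-\delta$ on all these stars, for all frames.

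**Real multiplicities.** The output and $\mathrm{Att}$ extend continuously to nonnegative real multiplicities that are not all zero, and are invariant under scaling them. By approximation, the error bound holds for every nonzero weight function $\mu\ge0$ on $S\times\{\pm1\}$, with weight zero on the query's self-loop.

Run the network on $\mu_0(y,v)=1/K(x,y)$, and record its patterns. Let $V$ be the span of the constant function and the functions $\mu_0\,g_{t\sigma}\mathbf 1[p_t=\sigma]$ on $S\times\{\pm1\}$. Take any $\gamma\perp V$ with $\|\gamma\|_\infty\le1$. By (5) and induction on the channels, the two weight functions $\mu_0(1\pm\gamma)$ produce the same run as $\mu_0$. On them, $\mathrm{Att}$ equals $\pm\langle\gamma,v\rangle/(2|S|)$, where $v$ denotes the value coordinate. Hence $\langle\gamma,v\rangle\le2|S|(1-\delta)$.

By $\ell_1$–$\ell_\infty$ duality, some $\phi\in V$ has mean $|v-\phi|$ at most $1-\delta$. Put $\psi(y)=\tfrac12(\phi(y,1)-\phi(y,-1))$. The mean of $|1-\psi|$ over $S$ is at most $1-\delta$. The constant term of $\phi$ cancels, so $\psi=f/K(x,\cdot)$, where $f$ is a response of a system of $2T$ probes on $\Gamma$. This system has one probe for each channel and each value $\pm1$, and it does not depend on the frame.

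**Fitted cubes.** By Markov's inequality, on at least $\delta q/2\ge2(2^r+r)T+1$ cubes the mean of $|1-\psi|$ is at most $1-\delta/2$. On such a cube, $|\psi|\le C$ at every vertex, and $\psi\ge\delta/2$ at some vertex $y^{j,\omega}$. So $f$ fits the cube under the tolerance

$$J_\omega(x,y)=K(x,y)\cdot\begin{cases}[\delta/2,\,C]&\text{if }\mathrm{sgn}(y-x)=\omega,\\ [-C,\,C]&\text{otherwise.}\end{cases}$$

Lemma 3 now gives a sign vector $\omega$ and a subgrid $\Gamma'$.

**The contradiction.** Group each $\Gamma'_k$ into $s$ consecutive pairs. Put the larger element of each pair in $Z_k$ if $\omega_k=+$, and the smaller one otherwise. Index $X$ and $Z$ by $[s]^m$ accordingly. Then $\mathrm{sgn}(z_i-x_i)=\omega$ for all $i$.

We claim that every matching of $X$ to $Z$ other than $x_i\mapsto z_i$ is longer, in total $\ell_1$ length, by at least $\beta$. In one coordinate, the length is the integral over $u\in\mathbb R$ of the number of matched edges that cross $u$. If $u$ lies inside one of the $s$ pairs, the numbers of points of $X$ and of $Z$ to its left differ by $s^{m-1}$. At least that many edges cross $u$, with equality for the identity matching. The identity matching crosses no gap between pairs. Every other matching crosses such a gap in some coordinate, and the gap has length at least $\beta$. This proves the claim.

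Write $n=s^m$. Expanding the determinant, every matrix $F$ with entries in $J_\omega$ satisfies

$$\det F\ge\Big((\delta/2)^n-n!\,C^ne^{-\beta}\Big)\prod_iK(x_i,z_i).$$

This is positive once $\beta$ is large in terms of $r$, $T$ and $\delta$. It contradicts the singular matrix supplied by Lemma 3. ∎

**Optimality.** Amir et al. (2023) also show that $2n(p+1)+1$ generic sigmoid moments determine every measure on $\mathbb R^p$ with at most $n$ atoms. Thus $O_r(n)$ mean aggregations determine the empirical distribution of a neighborhood with at most $n$ distinct feature vectors. For features in a compact set these distributions form a compact space, so the inverse map is continuous. By the Tietze extension theorem, a continuous output map then computes $\mathrm{Att}$ exactly.
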